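\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\def\mA{\bm A}\def\mB{\bm B}\def\mC{\bm C}\def\mD{\bm D}\def\mE{\bm E}\def\mF{\bm F}
\def\mG{\bm G}\def\mH{\bm H}\def\mI{\bm I}\def\mJ{\bm J}\def\mK{\bm K}\def\mM{\bm M}
\def\mP{\bm P}\def\mQ{\bm Q}\def\mR{\bm R}\def\mS{\bm S}\def\mT{\bm T}\def\mU{\bm U}
\def\mV{\bm V}\def\mW{\bm W}\def\mX{\bm X}\def\mY{\bm Y}\def\mZ{\bm Z}
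\def\mXi{\bm\Xi}\def\mDel{\bm\Delta}
\def\va{\bm a}\def\vb{\bm b}\def\ve{\bm e}\def\vg{\bm g}\def\vu{\bm u}\def\vv{\bm v}
\def\vw{\bm w}\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}

\begin{document}

\title{Global Convergence and Optimal Rates for Learning Orthonormal Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthonormal layers are a common way to stabilize deep networks. For linear networks with $N-1$ orthonormal layers and one free layer, Riemannian gradient descent is known to reach accuracy $\epsilon$ in $O(N^2\kappa^2\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number of the target, provided it starts in a neighborhood of the solution that shrinks with $N$. In this letter, we show that for the squared loss the same algorithm converges linearly from a random initialization. If the free layer starts at zero, or if its width is at least twice the rank of the target and its initial norm is at most of the order of the target's, then $O(N\kappa^2\log(d_y/\epsilon))$ iterations suffice, where $d_y$ is the output dimension. The factor $N$ disappears when the network reaches its output width in the first half of its layers. For the general class of losses studied previously, we obtain the same improved rate in a neighborhood whose size does not depend on the depth. Lower bounds show that both the rate and this neighborhood are optimal up to absolute constants.
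\end{abstract}

\section{Introduction}

Weight matrices with orthonormal columns preserve the length of the signals that pass through them. This makes them useful for initializing deep networks \cite{saxe,hu}, for keeping gradients at a stable scale \cite{arjovsky}, and for limiting the effect of input perturbations \cite{cisse}. The constraint can be encouraged by a penalty \cite{cisse}, or maintained exactly by optimizing over the Stiefel manifold \cite{licayley}. We study the second approach.

The basic model is the orthonormal deep linear neural network (ODLNN). Ablin \cite{ablin} showed that a product of square orthogonal layers is trained like a single such layer. Qin, Tan and Zhu \cite{qtz} allowed rectangular layers and left one layer free. They proved that, for losses with the restricted correlated gradient (RCG) property, Riemannian gradient descent (RGD) contracts a squared distance between factors by $1-\Omega(1/(N^2\kappa^2))$ per step. Their theorem requires this squared distance to be initially of order $N^{-3}$ times the smallest squared singular value of the target. A related local theory exists for tensor trains \cite{qwz}. Guarantees from random initialization have since been obtained for shallow, overparameterized factorizations with Stiefel factors \cite{polar,wn,dmd}, with iteration counts polynomial in the dimension. We know of no global rate for the model of \cite{qtz}, and of no result that identifies the true effect of its depth.

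\head{Our contribution} We address both questions without changing the iteration. The architecture enters the rates through $N$ and an explicit number $\nu\in[1,N/2]$, defined in \eqref{eq:nu}.
\begin{itemize}
\item For every RCG loss, RGD converges at the rate $1-\Omega(\nu/(N\kappa^2))$ in a neighborhood that is independent of $N$ (Theorem~\ref{thm:local}). The layers may be wider than the rank of the target.
\item For the squared loss, RGD converges linearly from a random initialization (Theorem~\ref{thm:global} and Corollary~\ref{cor:random}). If the free layer starts small, or is at least twice as wide as the rank of the target, the rate is the same and the random start costs only a logarithm. This is our main result. It rests on a matrix potential, one of whose eigenvalues obeys a logistic growth inequality along the discrete iteration.
\item No choice of constant learning rates improves the order of this rate, and the neighborhood for RCG losses cannot be enlarged by more than a constant factor (Theorem~\ref{thm:lower}).
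\end{itemize}

{\bf Notation}: Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The pseudoinverse of $\mC$ is $\mC^\dagger$, and $\skw(\mC)=(\mC-\mC^\top)/2$. A superscript $+$ marks a quantity after one step of RGD. Sums over $i$ run from $2$ to $N$.

\section{Riemannian Gradient Descent for Orthonormal Deep Linear Neural Networks}

\head{Problem statement} Let $\mX\in\R^{d_x\times n}$ hold the inputs and $\mY^\star\in\R^{d_y\times n}$ the labels. The network has $N\ge2$ layers $\mW_i\in\R^{d_i\times d_{i-1}}$, with $d_0=d_x$ and $d_1\le\dots\le d_N=d_y$. Its output is $\mY=\mW_N\cdots\mW_1\mX$. As in \cite{qtz}, the training problem is
\begin{equation}\label{eq:problem}
\min_{\mW_1,\dots,\mW_N} L(\mY;\mY^\star)\quad\text{s.t.}\quad \mW_i^\top\mW_i=\mI,\quad i=2,\dots,N.
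\end{equation}

\begin{definition}[Data model]
The inputs are always whitened: $\mX\mX^\top=\mI$. The target is $\mM^\star=\mY^\star\mX^\top\neq\bm0$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Put $k=\min\{d_1,\operatorname{rank}\mM^\star\}$ and $\kappa=\sigma_1/\sigma_k$. The labels follow the \emph{teacher model} if they are the output of a feasible network. In that case $\mY^\star=\mM^\star\mX$ and $\sigma_{k+1}=0$.
\end{definition}

We use the partial products
\[
\mU_i=\mW_N\cdots\mW_{i+1},\qquad \mV_i=\mW_{i-1}\cdots\mW_2,\qquad \mQ=\mU_1,\qquad \mM=\mQ\mW_1,
\]
where empty products are identities. The matrices $\mU_i$ and $\mV_i$ have orthonormal columns. Hence $\mP_i=\mU_i\mU_i^\top$ are nested projectors, $\mP_1\preceq\dots\preceq\mP_N=\mI$. We set $\mP^\perp=\mI-\mP_1$ and
\[
f(\mM)=L(\mM\mX;\mY^\star),\qquad \mG=\nabla f(\mM),\qquad \mF=\mG\mW_1^\top .
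\]

\head{Stiefel manifold} Let $\St(a,b)$ be the set of $a\times b$ matrices with orthonormal columns. The orthogonal projection onto its tangent space at $\mW$ is
\begin{equation}\label{eq:proj}
\mathcal P_{\mW}(\mC)=(\mI-\tfrac12\mW\mW^\top)\mC-\tfrac12\mW\mC^\top\mW ,
\end{equation}
and $\mW^\top\mathcal P_{\mW}(\mC)$ is skew-symmetric.

\head{Riemannian gradient descent (RGD)} The gradient for the first layer is $\mXi_1=\mQ^\top\mG$. For $i\ge2$, the Riemannian gradient is $\mXi_i=\mathcal P_{\mW_i}(\mU_i^\top\mF\mV_i^\top)$. The algorithm of \cite{qtz} updates all layers simultaneously, using the polar retraction:
\begin{equation}\label{eq:rgd}
\mW_1^+=\mW_1-\mu\gamma\,\mXi_1,\qquad
\mW_i^+=(\mW_i-\mu\mXi_i)(\mI+\mu^2\mXi_i^\top\mXi_i)^{-1/2},\quad i\ge2 .
\end{equation}
Here $\mu,\gamma>0$. We abbreviate $\eta=\mu\gamma$ and $\theta=(N-1)\mu$.

\section{Convergence Analysis}

\head{Error measure} If a hidden width lies strictly between $d_1$ and $d_y$, the minimizers of \eqref{eq:problem} are not unique even up to rotations between layers. We therefore track the excess loss $\ell$ rather than a distance between factors, and write $\ell_t$ for its value at iteration $t$. Under the teacher model, $\ell=f(\mM)-f(\mM^\star)$. To first order, one step decreases it by
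\[
\calE=\eta\|\mXi_1\|_F^2+\mu\sum_i\|\mXi_i\|_F^2 .
\]
The widths affect $\calE$ through
\begin{equation}\label{eq:nu}
\nu=1+\frac{N-j_\star}{2},\qquad j_\star=\min\{j\ge2:\ d_j=d_y\}.
\end{equation}
Thus $\nu=1$ if only the last layer has width $d_y$, and $\nu=N/2$ if $d_2=d_y$. In all cases $\mu\nu\le\theta$. The first lemma extends a computation of \cite{ablin} to rectangular layers.

\begin{lemma}\label{lem:structure}
Let $\mD_i=\mP_i-\mP_{i-1}+\frac12(\mP_{i-1}-\mP_1)$ and $\mD=\sum_i\mD_i$. For $i\ge2$,
\begin{equation}\label{eq:structure}
\mU_i\mXi_i\mV_i=\mD_i\mF+\mQ\skw(\mQ^\top\mF).
\end{equation}
Moreover, $\mD_i\mQ=\bm0$, $\mD_i^2\preceq\mD_i$, $\mP_i-\mP_1\preceq2\mD_i$, and
\begin{gather}
\mD=\sum_{j=2}^N\Big(1+\frac{N-j}2\Big)(\mP_j-\mP_{j-1})\succeq\nu\mP^\perp,\label{eq:D}\\
\calE\ge\eta\|\mXi_1\|_F^2+\mu\nu\|\mP^\perp\mF\|_F^2.\label{eq:Elower}
\end{gather}
\end{lemma}
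\begin{pf}
Since $\mU_i\mW_i=\mU_{i-1}$ and $\mU_{i-1}\mV_i=\mQ$, formula \eqref{eq:proj} gives
\[
\mU_i\mXi_i\mV_i=(\mP_i-\tfrac12\mP_{i-1})\mF-\tfrac12\mQ\mF^\top\mQ,
\]
which is \eqref{eq:structure}. The differences $\mP_j-\mP_{j-1}$ are mutually orthogonal projectors with sum $\mP^\perp$, and they vanish for $j>j_\star$. On the range of the $j$th one, $\mD_i$ acts as $0$, $1$ or $\frac12$ according as $i<j$, $i=j$ or $i>j$. This proves the claims about $\mD_i$ and $\mD$. Finally, $\mathcal P_{\mW_i}$ is an orthogonal projection, so
\[
\|\mXi_i\|_F^2=\<\mU_i\mXi_i\mV_i,\mF\>=\<\mD_i\mF,\mF\>+\|\skw(\mQ^\top\mF)\|_F^2 .
\]
Summing over $i$ gives \eqref{eq:Elower}.
\end{pf}

To handle the retraction, put $\mJ_i=(\mI+\mu^2\mXi_i^\top\mXi_i)^{1/2}-\mI$. By \eqref{eq:rgd},
\begin{equation}\label{eq:Deltai}
\mDel_i:=\mW_i^+-\mW_i=-\mu\mXi_i-\mW_i^+\mJ_i .
\end{equation}
Telescoping the products in the two possible orders gives
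\begin{gather}
\mU_i^+-\mU_i=\sum_{j>i}\mU_j\mDel_j\mW_{j-1}^+\cdots\mW_{i+1}^+\qquad(i\ge1),\label{eq:tele}\\
\mDel:=\mQ^+-\mQ=\sum_i\mU_i^+\mDel_i\mV_i=-\mu\sum_i\mU_i\mXi_i\mV_i+\mR,\label{eq:Delta}
\end{gather}
with the remainder
\begin{equation}\label{eq:R}
\mR=-\sum_i\big[\mu(\mU_i^+-\mU_i)\mXi_i\mV_i+\mU_{i-1}^+\mJ_i\mV_i\big].
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Let $x_1=\eta\|\mXi_1\|_F$ and $x_2=\mu\sum_i\|\mXi_i\|_F$. Then $x_1^2/\eta+x_2^2/\theta\le\calE$ and $\|\mM^+-\mM\|_F\le x_1+\|\mW_1\|x_2$. If $\nabla f$ is $\Lambda$-Lipschitz on the segment from $\mM$ to $\mM^+$, then
\begin{equation}\label{eq:descent}
f(\mM^+)\le f(\mM)-\calE+\|\mG\|\big(\tfrac12\|\mW_1\|x_2^2+x_1x_2\big)+\tfrac\Lambda2\big(x_1+\|\mW_1\|x_2\big)^2 .
\end{equation}
\end{lemma}
\begin{pf}
The first claim is the Cauchy--Schwarz inequality. As $\mW_i^\top\mXi_i$ is skew-symmetric and $\mJ_i$ is symmetric,
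\[
\|\mDel_i\|_F^2=2\tr(\mI-\mW_i^\top\mW_i^+)=2\tr\big(\mI-(\mI+\mJ_i)^{-1}\big)\le\mu^2\|\mXi_i\|_F^2 .
\]
Hence $\|\mDel\|_F\le x_2$, and the second claim follows from $\mM^+-\mM=\mDel\mW_1-\eta\mQ^+\mXi_1$. Using \eqref{eq:tele} and $\|\mJ_i\|_*\le\frac12\mu^2\|\mXi_i\|_F^2$ in \eqref{eq:R}, we get
\[
\|\mR\|_*\le\mu^2\sum_{2\le i<j}\|\mXi_i\|_F\|\mXi_j\|_F+\tfrac12\mu^2\sum_i\|\mXi_i\|_F^2=\tfrac12x_2^2 .
\]
By \eqref{eq:Delta},
\[
\<\mG,\mM^+-\mM\>=-\calE+\<\mG\mW_1^\top,\mR\>-\eta\<\mG,\mDel\mXi_1\>,
\]
and $\eta\|\mDel\mXi_1\|_*\le x_1x_2$. The quadratic upper bound for functions with Lipschitz gradient now gives \eqref{eq:descent}.
\end{pf}

\head{Main results for general losses} We begin with the class of losses used in \cite{qtz}, which goes back to \cite{han}.

\begin{definition}
Let $\alpha,\beta>0$. The loss $L=L(\cdot;\mY^\star)$ is $\mathrm{RCG}(\alpha,\beta,\mathcal C)$ if $\nabla L(\mY^\star)=\bm0$ and, for all $\mY_1,\mY_2\in\mathcal C$,
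\[
\<\nabla L(\mY_1)-\nabla L(\mY_2),\mY_1-\mY_2\>\ge\alpha\|\mY_1-\mY_2\|_F^2+\beta\|\nabla L(\mY_1)-\nabla L(\mY_2)\|_F^2 .
\]
\end{definition}

We take $\mathcal C=\{\mY:\|\mY-\mY^\star\|_F\le2\rho\}$, where $\rho$ is any number with $0<\rho\le\sqrt{\alpha\beta}\,\sigma_k$. Under the teacher model, whitening gives $\|\mY-\mY^\star\|_F=\|\mM-\mM^\star\|_F$, and $f$ inherits the RCG inequality on the ball of radius $2\rho$ about $\mM^\star$. On that ball $f$ is $\alpha$-strongly convex and $\nabla f$ is $\beta^{-1}$-Lipschitz. The Cauchy--Schwarz and AM--GM inequalities also force $\alpha\beta\le\frac14$. We first prove an inequality of Polyak--\L ojasiewicz type \cite{polyak} whose constant does not deteriorate with depth.

\begin{lemma}[Local gradient dominance]\label{lem:localPL}
Assume the teacher model and let $L$ be $\mathrm{RCG}(\alpha,\beta,\mathcal C)$. If $\|\mY-\mY^\star\|_F\le\rho$, then $\calE\ge\frac12\alpha\mu\min\{\gamma,\nu\sigma_k^2\}\,\ell$.
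\end{lemma}
\begin{pf}
Let $\mK=\mM-\mM^\star$, which we may assume nonzero. Since $\mP^\perp\mK=-\mP^\perp\mM^\star$ and $\mM^\star=\mM^\star\mM^{\star\dagger}\mM^\star$, we have $\mP^\perp\mK=\mP^\perp\mK\mM^{\star\dagger}(\mM-\mK)$. Put $\mathcal G^2=\|\mXi_1\|_F^2+\|\mP^\perp\mF\|_F^2/\sigma_k^2$. Then
\begin{align*}
\<\mG,\mK\>&=\<\mXi_1,\mQ^\top\mK\>+\<\mP^\perp\mF\mQ^\top,\mP^\perp\mK\mM^{\star\dagger}\>-\<\mG,\mP^\perp\mK\mM^{\star\dagger}\mK\>\\
&\le\mathcal G\|\mK\|_F+\|\mG\|_F\|\mK\|_F^2/\sigma_k .
\end{align*}
The RCG inequality gives $\<\mG,\mK\>\ge2\sqrt{\alpha\beta}\|\mG\|_F\|\mK\|_F$, so the last term is at most $\frac12\<\mG,\mK\>$. Strong convexity gives $\<\mG,\mK\>\ge\ell+\frac\alpha2\|\mK\|_F^2\ge\sqrt{2\alpha\ell}\,\|\mK\|_F$. Therefore $\mathcal G^2\ge\alpha\ell/2$. By \eqref{eq:Elower}, $\calE\ge\mu\min\{\gamma,\nu\sigma_k^2\}\mathcal G^2$.
\end{pf}

\begin{theorem}\label{thm:local}
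Assume the teacher model, let $L$ be $\mathrm{RCG}(\alpha,\beta,\mathcal C)$, and let $\mu\le\beta/(4\max\{(N-1)\sigma_1^2,\gamma\})$. Whenever $\|\mY^{(t)}-\mY^\star\|_F\le\rho$,
\begin{equation}\label{eq:localrate}
\ell_{t+1}\le\Big(1-\tfrac3{16}\alpha\mu\min\{\gamma,\nu\sigma_k^2\}\Big)\ell_t .
\end{equation}
If $\|\mY^{(0)}-\mY^\star\|_F\le\rho$ and $\ell_0\le\alpha\rho^2/2$, then \eqref{eq:localrate} holds for all $t$. Both conditions are met when $\|\mY^{(0)}-\mY^\star\|_F\le\sqrt{\alpha\beta}\,\rho$.
\end{theorem}
\begin{pf}
Since $\rho\le\sigma_1/2$, we have $\|\mW_1\|=\|\mM\|\le\frac32\sigma_1$ and $\|\mG\|_F\le\rho/\beta\le\sigma_1/(2\beta)$. Also $\eta\le\beta/4$ and $\theta\sigma_1^2\le\beta/4$. By Lemma~\ref{lem:descent},
\[
\|\mM^+-\mM\|_F\le(\eta+\theta\|\mW_1\|^2)\|\mG\|_F\le\tfrac{13}{16}\rho ,
\]
so the step stays in the ball of radius $2\rho$. With $\Lambda=1/\beta$, the last two terms of \eqref{eq:descent} add up to at most
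\[
\beta^{-1}\big(\tfrac32\sigma_1^2x_2^2+2\sigma_1x_1x_2+\tfrac12x_1^2\big)\le\tfrac5{2\beta}(\sigma_1^2x_2^2+x_1^2)\le\tfrac58\calE .
\]
Thus $\ell^+\le\ell-\frac38\calE$, and Lemma~\ref{lem:localPL} gives \eqref{eq:localrate}. If $\ell\le\alpha\rho^2/2$, then $\ell^+\le\alpha\rho^2/2$, and strong convexity gives $\|\mM^+-\mM^\star\|_F\le\rho$. The second claim follows by induction. The third follows from $\ell_0\le\|\mY^{(0)}-\mY^\star\|_F^2/(2\beta)$.
\end{pf}

The parameters of \cite[Theorem 1]{qtz} are $\gamma=\sigma_1^2$ and $\mu\le2\beta/((9N-5)\sigma_1^2)$, and they are admissible here. The relative decrease per step proved there is $\alpha\mu\sigma_k^2/(8(2N-1))$. The one in \eqref{eq:localrate} is larger by a factor of at least $\frac32(2N-1)$. By \cite[Lemma 1]{qtz}, the basin used there lies inside
\[
\|\mY-\mY^\star\|_F^2\le\frac{N\alpha\beta\sigma_k^2}{4(2N-1)(N^2-1)} .
\]
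If the RCG condition holds on the ball of twice this radius, then \eqref{eq:localrate} applies at every point of that basin. With $\gamma=(N-1)\sigma_1^2$ and $\mu=\beta/(4\gamma)$, the factor in \eqref{eq:localrate} becomes $1-3\alpha\beta\nu/(64(N-1)\kappa^2)$.

\head{Main results for the squared loss} Now let $L=\frac12\|\mY-\mY^\star\|_F^2$, with arbitrary labels. Then $\mG=\mM-\mM^\star$. By the Eckart--Young theorem, the excess over the optimal value of \eqref{eq:problem} is
\[
\ell=\tfrac12\|\mM-\mM^\star\|_F^2-\tfrac12\sum_{j>k}\sigma_j^2 .
\]
Fix $s\ge\max\{\sigma_1,\|\mW_1^{(0)}\|\}$ and $c\in(0,\frac12]$, and assume
\begin{equation}\label{eq:steps}
\gamma\ge25(N-1)s^2/c,\qquad \mu\le1/\gamma .
\end{equation}
Let $\bm\Pi$ be the orthogonal projector onto the row space of $\mM^\star$, and define
\begin{gather*}
\mZ=\mM^{\star\top}\mQ,\qquad \mB=\bm\Pi\mW_1^\top,\qquad \mE=\mZ-\mB,\qquad \mA=\skw(\mZ^\top\mB),\\
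\mH=\mZ^\top\mZ-c\,\big(\mE^\top\mE+s^{-2}\mA^\top\mA\big).
\end{gather*}
The matrix $\mZ$ measures how much of the target the orthonormal layers capture. The matrix $\mE$ is the lag of the free layer, and $\mA$ is the rotation that this lag induces in the other layers. Our potential is $\lambda$, the $k$th largest eigenvalue of $\mH$. Since $\mH\preceq\mZ^\top\mZ$, we always have $\lambda\le\sigma_k^2$. We write
\[
\psi=\lambda-\sigma_{k+1}^2,\qquad \Gamma=\sigma_k^2-\sigma_{k+1}^2\ \ge\psi .
\]

Dividing $\mM^\star$ and $\mW_1$ by $s$ and replacing $(\mu,\gamma)$ by $(\mu s^2,\gamma/s^2)$ gives an equivalent iteration, with $\mH$ and $\ell$ divided by $s^2$. We therefore take $s=1$ in the next three proofs. Then \eqref{eq:steps} reads $\eta\le1$ and $\theta\le c\eta/25\le1/50$. The free layer obeys $\mW_1^+=(1-\eta)\mW_1+\eta\mZ^\top$, so at every iteration
\begin{equation}\label{eq:bounds}
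\mB^+=(1-\eta)\mB+\eta\mZ,\qquad \|\mW_1\|,\|\mB\|,\|\mZ\|,\|\mA\|\le1,\qquad \|\mE\|,\|\mG\|\le2 .
\end{equation}

The next lemma is the core of the analysis. Its form is modeled on Rayleigh quotient estimates for preconditioned eigensolvers \cite{knyazev}, and its last step uses the argument behind Temple's classical inequality. The additional difficulty here comes from the lag, the rotation and the $N-1$ simultaneous retractions.

\begin{lemma}[Logistic growth]\label{lem:growth}
Under \eqref{eq:steps}, if $\psi>0$, then $\psi^+\ge\psi+\frac12\mu\nu\,\psi(\Gamma-\psi)$.
\end{lemma}
\begin{pf}
Let $\vv$ be a unit vector in the span of $k$ leading eigenvectors of $\mH$. By the Courant--Fischer theorem, it suffices to show that $\vv^\top\mH^+\vv\ge\lambda+\frac12\mu\nu\psi(\Gamma-\psi)$. Set
\begin{gather*}
\vz=\mZ\vv,\qquad \ve=\mE\vv,\qquad \va=\mA\vv,\qquad \vw=(\mH-\lambda\mI)\vv,\qquad \vy=\mP^\perp\mM^\star\mB\vv,\\
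p^2=\frac{\vy^\top\mD\vy}{N-1},\qquad q^2=p^2+\|\va\|^2,\qquad h^2=\|\vw\|^2+\|\ve\|^2+\|\va\|^2 ,
\end{gather*}
with $p,q,h\ge0$. We have $0<\lambda\le1$, and on the chosen span the eigenvalues of $\mH-\lambda\mI$ lie in $[0,1]$. Hence
\begin{equation}\label{eq:w}
\|\vw\|^2\le\<\vv,\vw\>.
\end{equation}
The vector $\vu:=\mZ^\top\vz-\lambda\vv$ equals $\vw+c\mE^\top\ve+c\mA^\top\va$. So $\|\vu\|\le\|\vw\|+\|\ve\|+\frac12\|\va\|\le\frac32h$. Splitting $\mM^\star\vz$ along $\mP^\perp$ and $\mP_1$ gives
\begin{equation}\label{eq:split}
\mM^\star\vz=\vy+\lambda\mQ\vv+\vg,\qquad \vg=\mP^\perp\mM^\star\ve+\mQ\vu,\qquad \|\vg\|\le2h ,
\end{equation}
where the last bound uses that the two parts of $\vg$ are orthogonal.

\emph{Step 1: the size of the update.} Here $\mF=\mQ\mW_1\mW_1^\top-\mM^\star\mB$. The first term contributes $\mW_i$ times a symmetric matrix to $\mU_i^\top\mF\mV_i^\top$, and \eqref{eq:proj} annihilates such matrices. The second term has norm at most $1$, so \eqref{eq:proj} gives $\|\mXi_i\|\le\frac32$ for $i\ge2$. For every vector $\vx$ we then have, using \eqref{eq:Deltai} and $\mu\le1/50$,
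\begin{equation}\label{eq:layer}
\|\mJ_i\vx\|\le\tfrac12\mu^2\|\mXi_i^\top\mXi_i\vx\|\le\mu^2\|\mXi_i\vx\|,\qquad
\|\mDel_i\vx\|\le\tfrac43\mu\|\mXi_i\vx\|,\qquad \|\mDel_i\|\le2\mu .
\end{equation}
By \eqref{eq:structure}, $\mU_i\mXi_i\mV_i\vv=-\mD_i\vy-\mQ\va$. Lemma~\ref{lem:structure} therefore yields
\begin{gather*}
\sum_i\|\mXi_i\mV_i\vv\|^2=\sum_i\big(\|\mD_i\vy\|^2+\|\va\|^2\big)\le(N-1)q^2,\\
\sum_i\|\mU_i^\top\vy\|^2=\sum_i\vy^\top(\mP_i-\mP_1)\vy\le2(N-1)p^2 .
\end{gather*}
By Cauchy--Schwarz, $\mu\sum_i\|\mXi_i\mV_i\vv\|\le\theta q$ and $\mu\sum_i\|\mU_i^\top\vy\|\le\frac32\theta p$. In particular $\mu\|\vy\|\le\frac32\theta p$, because $\mU_N=\mI$. Inserting these bounds and \eqref{eq:layer} into \eqref{eq:tele} and \eqref{eq:Delta} gives
\begin{equation}\label{eq:sizes}
\|\mDel\|\le2\theta,\qquad \|\mDel\vv\|\le\tfrac43\theta q,\qquad \|(\mU_i^+-\mU_i)^\top\vy\|\le3\theta p\quad(i\ge1).
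\end{equation}
The case $i=1$ is $\|\mDel^\top\vy\|\le3\theta p$. From \eqref{eq:R} we also get
\begin{equation}\label{eq:yRv}
|\<\vy,\mR\vv\>|\le3\theta p\cdot\theta q+\mu\|\vy\|\cdot\theta q\le5\theta^2q^2 .
\end{equation}
Finally, since $\mQ$ and $\mQ^+$ have orthonormal columns,
\begin{equation}\label{eq:orth}
\<\mQ\vv,\mDel\vv\>=-\tfrac12\|\mDel\vv\|^2,\qquad \mDel^\top\mQ=-\mQ^{+\top}\mDel .
\end{equation}

\emph{Step 2: the gain in $\mZ$.} We have $\mZ^+=\mZ+\mM^{\star\top}\mDel$, and \eqref{eq:Delta} gives $\<\vy,\mDel\vv\>=\theta p^2+\<\vy,\mR\vv\>$. By \eqref{eq:split} and \eqref{eq:sizes}--\eqref{eq:orth},
\begin{equation}\label{eq:gain}
\|\mZ^+\vv\|^2-\|\vz\|^2\ge2\<\mM^\star\vz,\mDel\vv\>\ge2\theta p^2-12\theta^2q^2-\tfrac{16}3\theta hq .
\end{equation}

\emph{Step 3: the decay of $\mE$ and $\mA$.} The formula for $\mB^+$ in \eqref{eq:bounds} and the symmetry of $\mZ^\top\mZ$ give
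\[
\mE^+=(1-\eta)\mE+\mM^{\star\top}\mDel,\qquad \mA^+=(1-\eta)\mA+\skw(\mDel^\top\mM^\star\mB^+).
\]
Since $\mB^+\vv=\vz-(1-\eta)\ve$, \eqref{eq:split} shows that $\mM^\star\mB^+\vv$ is within $3h$ of $\vy+\lambda\mQ\vv$. By \eqref{eq:sizes} and \eqref{eq:orth},
\[
\|\mDel^\top\mM^\star\mB^+\vv\|\le3\theta p+\tfrac43\theta q+6\theta h,\qquad
\|\mB^{+\top}\mM^{\star\top}\mDel\vv\|\le\tfrac43\theta q .
\]
Hence $\|\skw(\mDel^\top\mM^\star\mB^+)\vv\|\le3\theta(q+h)$. Convexity gives $\|(1-\eta)\vx+\vx'\|^2\le(1-\eta)\|\vx\|^2+\|\vx'\|^2/\eta$, and so
\begin{equation}\label{eq:decay}
\|\mE^+\vv\|^2+\|\mA^+\vv\|^2\le(1-\eta)\big(\|\ve\|^2+\|\va\|^2\big)+\frac{20\theta^2}{\eta}(q^2+h^2).
\end{equation}
We subtract $c$ times \eqref{eq:decay} from \eqref{eq:gain}. Using $12\theta\le\frac14$, $20c\theta/\eta\le\frac15$, $c\eta\ge25\theta$ and $\frac{16}3hq\le\frac12q^2+\frac{128}9h^2$, we obtain
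\begin{align}
\vv^\top(\mH^+-\mH)\vv&\ge2\theta p^2-\theta q^2-15\theta h^2+25\theta\big(\|\ve\|^2+\|\va\|^2\big)\nonumber\\
&\ge\theta p^2-16\theta h^2+25\theta\big(\|\ve\|^2+\|\va\|^2\big).\label{eq:Hstep}
\end{align}

\emph{Step 4: a lower bound on $p$.} The matrix $\mS=\mM^\star\mM^{\star\top}$ has no eigenvalue in $(\sigma_{k+1}^2,\sigma_k^2)$, so $(\mS-\sigma_k^2\mI)(\mS-\sigma_{k+1}^2\mI)\succeq\bm0$. Evaluating this form at $\mQ\vv$ gives
\[
\|\mM^\star\vz\|^2\ge(\sigma_k^2+\sigma_{k+1}^2)\|\vz\|^2-\sigma_k^2\sigma_{k+1}^2 .
\]
We also have $\|\vz\|^2=\lambda+\<\vv,\vu\>$ and $\|\mP_1\mM^\star\vz\|=\|\lambda\vv+\vu\|$. Moreover, $\<\vv,\vu\>=\<\vv,\vw\>+c(\|\ve\|^2+\|\va\|^2)$ lies between $0$ and $\<\vv,\vw\>+\frac12h^2$. Therefore
\begin{align*}
\|\mP^\perp\mM^\star\vz\|^2&\ge\psi(\Gamma-\psi)+(\sigma_k^2+\sigma_{k+1}^2-2\lambda)\<\vv,\vu\>-\|\vu\|^2\\
&\ge\psi(\Gamma-\psi)-\<\vv,\vw\>-3h^2 ,
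\end{align*}
where we used $\sigma_k^2+\sigma_{k+1}^2-2\lambda\ge-1$. Next, $\|\vy\|^2\ge\frac12\|\mP^\perp\mM^\star\vz\|^2-\|\ve\|^2$. With \eqref{eq:D} and $\mu\nu\le\theta$, this gives
\[
\theta p^2\ge\mu\nu\|\vy\|^2\ge\tfrac12\mu\nu\psi(\Gamma-\psi)-\theta\<\vv,\vw\>-3\theta h^2 .
\]
Substituting into \eqref{eq:Hstep} and using $\vv^\top\mH\vv=\lambda+\<\vv,\vw\>$, we arrive at
\[
\vv^\top\mH^+\vv\ge\lambda+\tfrac12\mu\nu\psi(\Gamma-\psi)+(1-\theta)\<\vv,\vw\>-19\theta\|\vw\|^2 .
\]
The last two terms have a nonnegative sum by \eqref{eq:w}, because $20\theta\le1$.
\end{pf}

The same potential controls the gradient everywhere, not only near a solution. The trace estimate \eqref{eq:temple} below is a block form of Temple's inequality, of a kind known for subspace eigensolvers (cf.\ \cite{ovt}). We include its proof.

\begin{lemma}[Global gradient dominance]\label{lem:globalPL}
Under \eqref{eq:steps}, if $\psi>0$, then $\calE\ge\mu\nu\psi\,\ell$.
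\end{lemma}
\begin{pf}
Let $\mT\in\St(d_1,k)$ hold $k$ leading eigenvectors of $\mZ^\top\mZ=\mQ^\top\mS\mQ$. Put $\bar\mQ=\mQ\mT$, $\bar\mS=\mS-\sigma_{k+1}^2\mI$ and $\mC=\bar\mQ^\top\bar\mS\bar\mQ$. Since $\mZ^\top\mZ\succeq\mH$, we have $\mC\succeq\psi\mI$. Also $\bar\mS\bar\mQ=\bar\mQ\mC+\mP^\perp\mM^\star\mZ\mT$.

The matrix $\bar\mS$ has at most $k$ positive eigenvalues, and its quadratic form is positive definite on the range of $\bar\mQ$. The form is therefore nonpositive at every $\vx'$ with $\bar\mQ^\top\bar\mS\vx'=\bm0$. Taking $\vx'=\vx-\bar\mQ\mC^{-1}\bar\mQ^\top\bar\mS\vx$ for arbitrary $\vx$ shows that $\bar\mS\preceq\bar\mS\bar\mQ\mC^{-1}\bar\mQ^\top\bar\mS$. The right side is positive semidefinite, so its trace bounds the sum of the $k$ largest eigenvalues of $\bar\mS$. That trace is at most $\tr\mC+\|\mP^\perp\mM^\star\mZ\|_F^2/\psi$, and $\tr\mC\le\|\mZ\|_F^2-k\sigma_{k+1}^2$. Hence
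\begin{equation}\label{eq:temple}
\sum_{j\le k}\sigma_j^2-\|\mZ\|_F^2\le\|\mP^\perp\mM^\star\mZ\|_F^2/\psi .
\end{equation}
Now $\mXi_1=\mW_1-\mZ^\top$, so $2\ell=\|\mXi_1\|_F^2+\sum_{j\le k}\sigma_j^2-\|\mZ\|_F^2$ and $\mP^\perp\mF=-\mP^\perp\mM^\star(\mZ+\mXi_1^\top)$. By \eqref{eq:Elower}, \eqref{eq:temple}, $\eta\ge2\mu\nu$ and $\psi\le1$,
\[
\calE\ge(\eta-\mu\nu)\|\mXi_1\|_F^2+\tfrac12\mu\nu\|\mP^\perp\mM^\star\mZ\|_F^2\ge\mu\nu\psi\,\ell .
\]
\end{pf}

\begin{theorem}\label{thm:global}
Consider the squared loss with arbitrary labels, and learning rates satisfying \eqref{eq:steps}. If the initial potential satisfies $\lambda_0>\sigma_{k+1}^2$, then for all $t\ge0$,
\[
\ell_t\le\frac{\sigma_k^2-\sigma_{k+1}^2}{\lambda_0-\sigma_{k+1}^2}\Big(1+\frac{\mu\nu(\sigma_k^2-\sigma_{k+1}^2)}4\Big)^{-t}\ell_0 ,
\]
and the weights converge to a global minimizer of \eqref{eq:problem}.
\end{theorem}
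\begin{pf}
By Lemma~\ref{lem:growth}, $\psi$ stays positive. With $\Lambda=1$ and \eqref{eq:bounds}, the last two terms of \eqref{eq:descent} add up to at most
\[
\tfrac32x_2^2+3x_1x_2+\tfrac12x_1^2\le\tfrac{21}2x_2^2+\tfrac34x_1^2\le\tfrac34\calE .
\]
Put $\chi=\mu\nu/4$. Lemmas~\ref{lem:globalPL} and \ref{lem:growth} give
\[
\ell^+\le\ell-\tfrac14\calE\le(1-\chi\psi)\ell,\qquad
\psi^+\ge\big(1+\chi(\Gamma-\psi)\big)\psi\ge(1+\chi\Gamma)(1-\chi\psi)\psi .
\]
So the ratio $\ell/\psi$ is divided by at least $1+\chi\Gamma$ at every step. The bound follows because $\psi\le\Gamma$. Since $\calE\le4\ell$, the step lengths $\eta\|\mXi_1\|_F$ and $\|\mDel_i\|_F$ decay geometrically. The weights therefore converge, and $\ell=0$ at the limit.
\end{pf}

Under the teacher model, the hypothesis is simply $\lambda_0>0$. One random layer is enough to secure it.

\begin{corollary}[Random initialization]\label{cor:random}
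Consider the squared loss and the teacher model. Fix any feasible $\mW_1^{(0)},\dots,\mW_{N-1}^{(0)}$, and draw $\mW_N^{(0)}$ uniformly from $\St(d_y,d_{N-1})$. Let $s\ge\max\{\sigma_1,\|\mW_1^{(0)}\|\}$, $\delta\in(0,1)$ and $\omega=\delta/\sqrt{k^3d_y}$. Choose $c$ according to any one of these cases:
\begin{itemize}
\item[(a)] $\|\mW_1^{(0)}\|\le\omega\sigma_k/5$, for instance $\mW_1^{(0)}=\bm0$, and $c=\frac12$;
\item[(b)] $d_1\ge2k$ and $c=\frac12$;
\item[(c)] no further assumption, and $c=\omega^2\sigma_k^2/(10s^2)$.
\end{itemize}
Run RGD with $\gamma=1/\mu=25(N-1)s^2/c$. With probability at least $1-\delta$, for all $t\ge0$,
\[
\|\mY^{(t)}-\mY^\star\|_F^2\le\frac{4k^3d_y}{\delta^2}\Big(1+\frac{c\,\nu\sigma_k^2}{100(N-1)s^2}\Big)^{-t}\|\mY^{(0)}-\mY^\star\|_F^2 .
\]
\end{corollary}
\begin{pf}
All quantities refer to $t=0$. By Theorem~\ref{thm:global}, it suffices to show that $\lambda\ge\omega^2\sigma_k^2/4$. Fix $\mT\in\St(d_1,k)$. In case (b), choose it with $\mB\mT=\bm0$, which is possible because $\operatorname{rank}\mB\le k$. Then $\mQ\mT$ is uniform on $\St(d_y,k)$. Let $\mU_\star\in\St(d_y,k)$ hold the left singular vectors of $\mM^\star$, and put $\mC=\mU_\star^\top\mQ\mT$.

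Condition on all columns of $\mQ\mT$ except the $j$th. The $j$th column is then uniform on the unit sphere of their orthogonal complement. Choose a unit vector $\bm n\in\R^k$ orthogonal to all columns of $\mC$ except possibly the $j$th. Then $\mU_\star\bm n$ is a unit vector in that complement. A coordinate of a uniform unit vector in $\R^d$ has absolute value at most $\tau$ with probability at most $\tau\sqrt d$. So the distance $\tau_j$ from the $j$th column of $\mC$ to the span of the others satisfies $\Pr(\tau_j\le\tau)\le\tau\sqrt{d_y}$. With probability at least $1-\delta$, all $\tau_j$ exceed $\delta/(k\sqrt{d_y})$. On this event $\|\mC^{-1}\|_F^2=\sum_j\tau_j^{-2}\le\omega^{-2}$.

Consequently, every unit $\vv$ in the range of $\mT$ has $\|\vz\|\ge\omega\sigma_k$, where $\vz=\mZ\vv$. In case (a), $\|\mE\vv\|\le\frac65\|\vz\|$ and $\|\mA\vv\|/s\le\|\mB\|\le\frac15\|\vz\|$, so $\vv^\top\mH\vv\ge\frac{13}{50}\|\vz\|^2$. In case (b), $\mE\vv=\vz$ and $\mA\vv=-\frac12\mB^\top\vz$, so $\vv^\top\mH\vv\ge\frac38\|\vz\|^2$. In case (c), $\vv^\top\mH\vv\ge\|\vz\|^2-5cs^2\ge\frac12\omega^2\sigma_k^2$. The Courant--Fischer theorem completes the proof.
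\end{pf}

In cases (a) and (b) with $s=O(\sigma_1)$, the relative error falls below $\epsilon$ after
\begin{equation}\label{eq:complexity}
O\Big(\frac{N}{\nu}\,\kappa^2\log\frac{d_y}{\delta\epsilon}\Big)
\end{equation}
iterations. This count includes the time spent near saddle points. It is independent of the depth when $j_\star\le N/2$. In case (c), the count is still polynomial in $N$, $s/\sigma_k$, $d_y$ and $1/\delta$, and logarithmic in $1/\epsilon$.

The nearest earlier bound is the $O(N^2\kappa^2\log(1/\epsilon))$ of \cite{qtz}, which applies only once the iterates are close to a solution. Global results with Stiefel factors concern other parameterizations. For a three-factor model of width $r>k$, Lion et al.\ \cite{polar} need a number of iterations proportional to $\kappa^4$ and polynomial in the dimension. For a positive semidefinite $m\times m$ target, Wei et al.\ \cite{dmd} use a surrogate loss to reduce this to
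\[
O\Big(\frac{m^2r^2k^2\kappa^2}{(r-k)^4}+\frac{mrk\kappa^2}{(r-k)^2}\log\frac1\epsilon\Big).
\]
They also give a faster deflation method for separated spectra. In comparison, \eqref{eq:complexity} is logarithmic in the dimension, holds at every depth, and in case (a) allows $d_1=k$. For unconstrained linear networks, the linear rates in \cite{arora,hu,zhangpeyre} require widths of at least $\min\{d_x,d_y\}$ or wide random layers, whereas here $d_1$ may be as small as the rank of the target.

\section{Lower Bounds}

We assess the upper bounds by proving matching lower bounds, in place of numerical experiments. Part (ii) adapts an idea from low-rank matrix recovery \cite{zhangzhang}, namely to design the loss so that a chosen point is stationary.

\begin{theorem}\label{thm:lower}
(i) Consider the squared loss, the teacher model, any widths with $2\le d_1<d_y$, and any $\mu,\gamma>0$. Suppose that for some $C>0$ and $\varrho\in(0,1)$, the bound $\ell_t\le C\varrho^t\ell_0$ holds for all $t$ and all initializations in a neighborhood of a global minimizer. Then
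\[
\varrho\ge1-\frac{8\nu}{(N-1)\kappa^2}.
\]
(ii) For every $N\ge2$ and all $\alpha,\beta>0$ with $\alpha\beta\le\frac18$, there are teacher data and a loss that is RCG on the whole space, for which RGD has a fixed point with $\|\mY-\mY^\star\|_F=4\sqrt{\alpha\beta}\,\sigma_k$ and $\ell=16\alpha^2\beta\sigma_k^2$.
\end{theorem}
\begin{pf}
(i) The minimizer is a fixed point of the smooth map \eqref{eq:rgd}. If we start within $O(\epsilon)$ of it, then for each fixed $t$ the iterate is within $O(\epsilon)$ of it. By \eqref{eq:structure} and \eqref{eq:Delta}, the residual $\mK_t=\mM^{(t)}-\mM^\star$ then satisfies $\mK_{t+1}=\mK_t-\mathcal T(\mK_t)+O(\epsilon^2)$, where
\[
\mathcal T(\mK)=\eta\mP_1\mK+\mu\mD\mK\mW_1^\top\mW_1+\theta\mQ\skw(\mQ^\top\mK\mW_1^\top)\mW_1
\]
is evaluated at the minimizer. Suppose $\mathcal T(\mK)=\xi\mK$ with $\mK\ne\bm0$, and that such a perturbation can produce $\mK_0=\epsilon\mK+O(\epsilon^2)$. Letting $\epsilon\to0$ gives $(1-\xi)^{2t}\le C\varrho^t$ for every $t$, and hence $(1-\xi)^2\le\varrho$.

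Write $\mW_1=\sum_{j\le k}\sigma_j\va_j\vb_j^\top$ for a singular value decomposition. All matrices of the form $\mQ\mC$ are produced by perturbing $\mW_1$. They form an invariant subspace on which $\mathcal T$ is self-adjoint, with quadratic form $\eta\|\mC\|_F^2+\theta\|\skw(\mC\mW_1^\top)\|_F^2$. At $\mC=\va\vb_1^\top$, with $\va$ a unit vector orthogonal to $\va_1$, this form equals $\eta+\theta\sigma_1^2/2$. Every eigenvalue on this subspace is below $2$, so $\mu<4/((N-1)\sigma_1^2)$.

Since $d_1<d_y$, the range of $\mP_{j_\star}-\mP_{j_\star-1}$ contains a unit vector $\vx$. By \eqref{eq:D}, $\mK=\vx\vb_k^\top$ is an eigenvector of $\mathcal T$ with eigenvalue $\mu\nu\sigma_k^2$. It is produced by multiplying $\mW_N$ on the left by the plane rotation that turns $\mQ\va_k$ toward $\vx$ through the angle $\epsilon/\sigma_k$. Therefore $\varrho\ge1-2\mu\nu\sigma_k^2$, and the bound on $\mu$ gives the claim.

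(ii) Take $d_x=d_y=n=2$, $d_1=1$, $\mX=\mI$ and $\mY^\star=\operatorname{diag}(1,0)$, so that $\sigma_k=1$. Let $\vu=(\cos\phi,\sin\phi)^\top$ with $\sin^2\phi=8\alpha\beta$, and let $\vu_\perp$ be a unit vector orthogonal to $\vu$. Put $\mK=\vu\vu^\top-\mY^\star$ and $\mG=-4\alpha\vu_\perp\vu_\perp^\top$. Then
\[
\|\mK\|_F^2=16\alpha\beta,\qquad \<\mG,\mK\>=32\alpha^2\beta,\qquad \|\mK-2\beta\mG\|_F^2=(1-4\alpha\beta)\|\mK\|_F^2 .
\]
So there is an orthogonal reflection $\mathcal R$ of $\R^{2\times2}$ with $\sqrt{1-4\alpha\beta}\,\mathcal R\mK=\mK-2\beta\mG$. The self-adjoint operator $\mathcal H=(\mathrm{Id}-\sqrt{1-4\alpha\beta}\,\mathcal R)/(2\beta)$ satisfies $\mathcal H\mK=\mG$ and $\mathcal H=\alpha\,\mathrm{Id}+\beta\mathcal H^2$. Hence $L=\frac12\<\mY-\mY^\star,\mathcal H(\mY-\mY^\star)\>$ is RCG everywhere. Consider any network with $\mQ=\vu$ and $\mW_1=\vu^\top$. There $\nabla f=\mG$, and $\mQ^\top\mG$ and $\mG\mW_1^\top$ both vanish. It is thus a fixed point, with $\ell=\frac12\<\mG,\mK\>=16\alpha^2\beta$.
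\end{pf}

By part (i), $N\kappa^2/\nu$ is the exact order of the worst-case number of iterations per digit of accuracy, for every teacher and every architecture with $2\le d_1<d_y$. Part (ii) shows that the radius $\sqrt{\alpha\beta}\,\sigma_k$ in Theorem~\ref{thm:local} cannot be multiplied by $4$. It also shows that the corresponding loss level $\alpha^2\beta\sigma_k^2/2$ is within a factor $32$ of a level containing a nonoptimal fixed point.

\section{Conclusion}

We have shown that RGD trains an ODLNN with the squared loss from a random start, and we have determined how its linear rate depends on the depth, the widths and the condition number. For general RCG losses, the same rate holds in a depth-independent neighborhood of optimal order. The guarantee from random initialization assumes whitened inputs and teacher labels, and it uses a larger ratio $\gamma$ than \cite{qtz}. Removing these restrictions remains open, as does attaining the optimal rate from an arbitrary first layer when $k\le d_1<2k$.

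\end{document}
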